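# Sharp stepsize conditions for the convergence of proximal bundle methods

Claude

*Autonomous unpublished manuscript*

Correa and Lemaréchal proved that, in finite dimension, the prox-centers of a bundle method converge to a minimum point, if one exists, when the stepsizes are bounded and have a divergent sum. We replace boundedness by a growth condition which is necessary and sufficient for their class of methods. A second condition is necessary and sufficient for the path of the prox-centers to have finite length. Both equivalences hold in every finite dimension at least two, for nonsummable stepsizes with a regularity property shared by all bounded and all nondecreasing sequences. The critical growth is geometric with ratio $1/(1-m)$, where $m$ is the parameter of the descent test.

*AMS Subject Classification:* 65K05, 90C25.

*Key words:* Convex programming, bundle algorithms, unbounded stepsizes, convergence of iterates, finite length.

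## Introduction

Let $f$ be a finite convex function on a Euclidean space, having a minimum point, and let $t_n>0$ be stepsizes with $T_n:=t_1+\dots+t_n\to+\infty$. The exact prox-iteration then converges [2], and its path has finite length [4, 1]. For bundle methods, Theorem 4.4 of Correa and Lemaréchal [3], which builds on Kiwiel [7], gives convergence under the further assumption that $\{t_n\}$ is bounded. Later work supplies complexity estimates [8, 5, 9] and a modified method which converges strongly in Hilbert space [13]. Finite length was obtained recently in [14]. That paper allows weak convexity, but needs a level-bounded Kurdyka–Łojasiewicz function and stepsizes bounded above and away from zero.

Our purpose is to find out which stepsizes the unmodified method can tolerate. With $m\in\,]0,1[$ the parameter of the descent test, consider

$$\sup_n\ \frac1{T_n}\,\sup_{p>n}\,(1-m)^{p-n}t_p<+\infty, \tag{$C_\infty$}$$

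$$\sup_n\ \frac1{T_n}\sum_{p>n}(1-m)^{p-n}t_p<+\infty. \tag{$C_1$}$$

Theorem 5.2 says that $(C_\infty)$ is exactly the condition for convergence, and $(C_1)$ exactly the condition for finite length, for all such $f$ and all the models admitted in [3]. Necessity requires dimension at least two. Sufficiency requires the property (R) of Section 2, which holds for bounded stepsizes and for nondecreasing ones.

In particular, the hypotheses of [3] already imply finite length. For $t_n=Q^n$ with $Q\ge1$, there are three regimes:

- if $Q<1/(1-m)$, the length is finite;
- if $Q=1/(1-m)$, the prox-centers converge but the length can be infinite;
- if $Q>1/(1-m)$, convergence can fail.

## 1. Basic inequalities

Let $X$ be a Hilbert space and $f:X\to\mathbb R$ a continuous convex function, with infimum $\bar f$ and set of minimum points $S$. We fix $m\in\,]0,1[$ and always assume $T_n\to+\infty$. The method is that of [3, Section 4].

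**Algorithm 1.1.** Take $x_1\in X$ and $n=k=1$.

*Step 1.* Select a convex model $\varphi^k:X\to\mathbb R$ with $\varphi^k\le f$, and let $y^k$ minimize $\varphi^k+\|\cdot-x_n\|^2/(2t_n)$.

*Step 2.* If
$$f(x_n)-f(y^k)\ge m\,[f(x_n)-\varphi^k(y^k)], \tag{1.1}$$
make a *descent-step*: put $x_{n+1}=y^k$ and replace $n$ by $n+1$. Otherwise the iteration is a *null-step*.

*Step 3.* Replace $k$ by $k+1$ and return to Step 1.

After a null-step, $\varphi^{k+1}$ must majorize a linearization of $f$ at $y^k$, and also the aggregate function $\varphi^k(y^k)+\langle x_n-y^k,\cdot-y^k\rangle/t_n$, which is an affine minorant of $\varphi^k$. An execution obeying these rules is called a *run*.

If $X$ is finite-dimensional and a run has finitely many descent-steps, its last prox-center minimizes $f$ [3, Theorem 4.4]. We count such a run as convergent and of finite length. From now on there are infinitely many descent-steps, and "step $n$" means the move from $x_n$ to $x_{n+1}$. We write $f_n=f(x_n)$ and $d_n=f_n-f_{n+1}$. The first lemma is essentially in [7, 3].

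**Lemma 1.2.** *For all $n$ and all $z\in X$,*
$$\|x_{n+1}-x_n\|^2\le t_nd_n/m, \tag{1.2}$$
$$\tfrac12\|x_n-z\|^2-\tfrac12\|x_{n+1}-z\|^2\ge t_n\,[f_n-f(z)-d_n/m]. \tag{1.3}$$
*Moreover, $f_n\downarrow\bar f$.*

**Proof.** The aggregate function $l\le f$ of step $n$ has gradient $(x_n-x_{n+1})/t_n$, and (1.1) reads $l(x_{n+1})\ge f_n-d_n/m$. Hence
$$\|x_{n+1}-x_n\|^2/t_n=l(x_n)-l(x_{n+1})\le d_n/m .$$
The left side of (1.3) equals $\frac12\|x_{n+1}-x_n\|^2+t_n[l(x_{n+1})-l(z)]$, which gives (1.3). If $\lim f_n>f(z)$ for some $z$, then $d_n\to0$, and summing (1.3) contradicts $T_n\to+\infty$. □

Next comes a form of Opial's argument [11].

**Lemma 1.3.** *Let $S\ne\emptyset$ and $U_n\ge0$. If $\frac12\|x_n-z\|^2+U_n$ has a finite limit for each $z\in S$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Proof.** The sequence is bounded, and its weak cluster points lie in $S$ by Lemma 1.2. If $z,z'$ are two of them, subtraction shows that $\langle x_n,z-z'\rangle$ converges. Thus $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, so $z=z'$. □

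The energy familiar from the exact prox-iteration [6] already allows some unbounded stepsizes. We write $s^\pm=\max\{\pm s,0\}$.

**Proposition 1.4.** *If $S\neq\emptyset$ and $\sum_n(t_n/T_n-m)^+<+\infty$, then $\{x_n\}$ converges weakly to a point of $S$.*

**Proof.** Assume $\bar f=0$, take $z\in S$ and put $E_n=\frac12\|x_n-z\|^2+T_{n-1}f_n$. By (1.3),
$$E_{n+1}-E_n\le(t_n/m-T_n)d_n\le(t_n/T_n-m)^+\,T_nf_n/m .$$
For large $n$ we have $T_n\le2T_{n-1}/(1-m)$. So $E_{n+1}\le(1+\varepsilon_n)E_n$ with $\varepsilon_n\geq 0$ summable, $\{E_n\}$ converges, and Lemma 1.3 applies. □

This argument breaks down when $t_n/T_n$ repeatedly exceeds $m$ by a fixed amount. Finite dimension will then be essential (Example 5.4).

## 2. Growth of the stepsizes

For $\mu\in\,]0,m]$, put $q=1/(1-\mu)$ and define truncated sums by
$$W_1=t_1,\qquad W_n=\min\{W_{n-1}+t_n,\ qW_{n-1}\}\quad(n\ge2).$$
Step $n\ge 2$ is called *truncated* if $t_n>(q-1)W_{n-1}$. The convergence proofs will use only the property
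$$\sup_{n\ge2}\ t_n/W_{n-1}<+\infty. \tag{$H_\mu$}$$
In this section we derive it from $(C_\infty)$ or $(C_1)$. Set $\Theta_n=(1-m)^nT_n$.

**Lemma 2.1.** *Under $(C_\infty)$ there is $M\ge1$ such that*
$$T_p\le Mq^{p-n}T_n\quad\text{for all }p\ge n, \tag{2.1}$$
*with $\mu=m$. Under $(C_1)$, the same holds with some $\mu\in\,]0,m[$.*

**Proof.** For the first statement, sum the bounds on $t_{n+1},\dots,t_p$. Under $(C_1)$, there is $M>1/m$ such that
$$\Gamma_n:=\sum_{p\ge n}\Theta_p=\frac{(1-m)^n}{m}\Big[T_n+\sum_{p>n}(1-m)^{p-n}t_p\Big]\le M\Theta_n .$$
Then $\Gamma_{n+1}=\Gamma_n-\Theta_n\le(1-1/M)\Gamma_n$, so $\Theta_p\le M(1-1/M)^{p-n}\Theta_n$. This is (2.1) with $q=(1-1/M)/(1-m)\in\,]1,1/(1-m)[$. □

Our regularity assumption forbids a negligible step immediately after a substantial one:

> (R) For each $\alpha>0$ there is $\alpha'>0$ such that $t_n\ge\alpha T_n$ implies $t_{n+1}\ge\alpha'T_{n+1}$.

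It holds if $\inf t_{n+1}/t_n>0$. It also holds if $t_n/T_n\to0$, since only finitely many $n$ then satisfy $t_n\ge\alpha T_n$. This second case covers all bounded stepsizes.

**Lemma 2.2.** *Properties* (R) *and* (2.1) *imply $(H_\mu)$.*

**Proof.** Since $t_n\le T_n\le MqT_{n-1}$, it suffices to bound $\tau_n:=W_n/T_n\in\,]0,1]$ away from zero. Two facts follow from the definitions.

(a) If step $n$ is not truncated, or if $t_n\le\mu T_n$, then $\tau_n\ge\tau_{n-1}$.

(b) If steps $n+1,\dots,p$ are truncated, then $\tau_p=\tau_nq^{p-n}T_n/T_p\ge\tau_n/M$.

Choose an integer $J$ with $q^J\ge2M$, then $\alpha_0\in\,]0,\mu]$ with $(1-\alpha_0)^J\ge\frac12$. Using (R) $J$ times, we find $\alpha>0$ such that
$$t_{p+1}<\alpha T_{p+1}\ \Longrightarrow\ t_i<\alpha_0T_i\ \text{ for all } i\ge1\text{ with } p-J<i\le p. \tag{2.2}$$
Put $\varepsilon=\min\{1,\alpha/(q-1)\}$. Suppose that steps $n+1,\dots,p$ are truncated and step $p+1$ is not. We claim that $\tau_p\ge\min\{\varepsilon,\tau_n\}$.

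Indeed, if $\tau_p<\varepsilon$, then $t_{p+1}\le(q-1)W_p<\alpha T_{p+1}$ and (2.2) applies. When $p-n\le J$, (a) gives $\tau_p\ge\tau_n$. When $p-n>J$, we have $T_{p-J}\ge T_p/2$, and (b) gives
$$\tau_p\ge q^J\tau_{p-J}/2\ge q^J\tau_n/(2M)\ge\tau_n .$$

Since $\tau_1=1$, the claim and (a) show by induction that $\tau_n\ge\varepsilon$ whenever step $n$ is not truncated. By (b), $\tau_n\ge\varepsilon/M$ for all $n$. □

## 3. A geometric estimate

This section provides the tool through which finite dimension enters. The idea of integrating the increments of a support function comes from the length estimates for self-contracted curves in [10, 4]; see also [12]. Our sequences need not be self-contracted, so we prove an estimate valid for arbitrary points.

For an affine function $\phi$ on $\mathbb R^\nu$, let $|\phi|=|\phi(0)|+\|\nabla\phi\|$.

**Lemma 3.1.** *For each $\nu\ge0$ there are $C_\nu\ge1$ and $\kappa_\nu\ge0$ with the following property. Let $\xi_1,\dots,\xi_J$ lie in the closed unit ball of $\mathbb R^\nu$, let $\psi_0$ be a finite convex function on their convex hull $P$, and let $\phi_1,\dots,\phi_J$ be affine. Put $\psi_j=\max\{\psi_0,\phi_1,\dots,\phi_j\}$ and suppose*
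$$\phi_j(\xi_j)-\psi_{j-1}(\xi_j)\ge h_j\ge0\quad\text{for all } j .$$
*Then, with $G=\max_j\sup_P(\phi_j-\psi_0)$ and $L=\sum_{j\ge2}|\phi_j-\phi_{j-1}|$,*
$$\sum_jh_j\le C_\nu\varepsilon^{-\kappa_\nu}G+\varepsilon L\quad\text{for all }\varepsilon\in\,]0,1].$$

**Proof.** Note that $0\le G<+\infty$, since $\psi_0$ has an affine minorant. If $\nu=0$, the functions are numbers and $\sum h_j\le\psi_J-\psi_0=G$. Let $\nu\ge1$, assume the result for $\nu-1$, and set
$$C'=C_{\nu-1}(\varepsilon/8)^{-\kappa_{\nu-1}},\qquad\eta=\varepsilon/(8C')\le\tfrac18 .$$
For an interval $I=\{i+1,\dots,i'\}$, let $P_I=\operatorname{conv}\{\xi_j:j\in I\}$ and
$$H_I=\sum_{j\in I}h_j,\qquad G_I=\max_{j\in I}\sup_{P_I}(\phi_j-\psi_i),\qquad L_I=\sum_{j=i+2}^{i'}|\phi_j-\phi_{j-1}| .$$
Call $I$ *thin* if $P_I$ lies within distance $\eta$ of some hyperplane.

*Thin intervals.* We show that a thin interval satisfies
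$$H_I\le C'G_I+\tfrac12\varepsilon L_I. \tag{3.1}$$
Choose orthonormal coordinates $\xi=(\xi',\xi'')\in\mathbb R^{\nu-1}\times\mathbb R$ and $b\in[-1,1]$ with $|\xi''-b|\le\eta$ on $P_I$. Subtracting $\phi_{i+1}$ from all the functions, we may assume $\phi_{i+1}=0$. With $\ell_j=L_{\{i+1,\dots,j\}}$, we then have $|\phi_j|\le\ell_j$, and $|\phi_j-\phi_l|\le\ell_j-\ell_l$ for $l<j$ in $I$. Define
$$\phi_j'(\xi')=\phi_j(\xi',b)+\eta\ell_j,\qquad\psi'(\xi')=\inf\{\psi_i(\xi',\xi''):(\xi',\xi'')\in P_I\}.$$
The function $\psi'$ is finite and convex on $\operatorname{conv}\{\xi_j':j\in I\}$. For $\xi\in P_I$ and $l\le j$ in $I$,
$$0\le\phi_j'(\xi')-\phi_j(\xi)\le2\eta L_I,\qquad(\phi_j'-\phi_l')(\xi')\ge(\phi_j-\phi_l)(\xi).$$
So the primed data satisfy the hypothesis in dimension $\nu-1$, with the same $h_j$, with $G'\le G_I+2\eta L_I$, and with $L'\le(\sqrt2+\eta)L_I\le2L_I$. The induction hypothesis, used with $\varepsilon/8$, gives (3.1).

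*The other intervals.* Singletons are thin. Going from left to right, split $\{1,\dots,J\}$ into intervals which are not thin but become thin when their last index is removed, followed possibly by one thin interval. Let $I$ be of the first kind. Since $h_{i'}\le G_I$, (3.1) gives
$$H_I\le2C'G_I+\tfrac12\varepsilon L_I .$$
If $G_I\le\eta L_I$, it follows that $H_I\le\varepsilon L_I$.

Suppose instead that $G_I>\eta L_I$. Take $j\in I$ and $\xi^*\in P_I$ such that the concave function $g=\phi_j-\psi_i$ has $g(\xi^*)\ge\frac34G_I$. For $l\in I$ we have $g(\xi_l)\ge(\phi_j-\phi_l)(\xi_l)\ge-L_I$, so $g\ge-G_I/\eta$ on $P_I$. By concavity,
$$g\ge G_I/4\quad\text{on }(1-\eta/4)\xi^*+(\eta/4)P_I .$$
As $I$ is not thin, we can pick $\nu+1$ points of $P_I$, each after the first at distance more than $\eta$ from the affine hull of its predecessors. Hence $\operatorname{vol}P_I\ge\eta^\nu/\nu!$, and
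$$\int_P(\psi_{i'}-\psi_i)\ge\frac{G_I}4\Big(\frac\eta4\Big)^\nu\frac{\eta^\nu}{\nu!}.$$
These integrals add up to at most $\int_P(\psi_J-\psi_0)\le2^\nu G$. The final thin interval, if any, satisfies (3.1) and $G_I\le G$. Altogether,
$$\sum_jh_j\le2C'\big(1+4\cdot8^\nu\nu!\,\eta^{-2\nu}\big)G+\varepsilon L .$$
The coefficient of $G$ is at most a constant times a power of $1/\varepsilon$. □

**Proposition 3.2.** *Let $Z\subset\mathbb R^\nu$ be nonempty and convex, let $p_1,\dots,p_J\in\mathbb R^\nu$, and put $Z_j=\operatorname{conv}(Z\cup\{p_i:i>j\})$. For all $\varepsilon\in\,]0,1]$,*
$$\sum_j\operatorname{dist}(p_j,Z_j)\le C_\nu\varepsilon^{-\kappa_\nu}\max_j\operatorname{dist}(p_j,Z)+\varepsilon\sum_{j<J}\|p_{j+1}-p_j\| .$$

**Proof.** By separation, there is $\xi_j$ with $\|\xi_j\|\le1$ and $\langle\xi_j,p_j-z\rangle\ge\operatorname{dist}(p_j,Z_j)$ for all $z\in Z_j$. The support function $\psi_0$ of $Z$ is finite at each $\xi_j$, hence on their convex hull. Apply Lemma 3.1 to $\phi_j=\langle\cdot,p_j\rangle$, with the indices in reverse order, and note that $\phi_j-\psi_0\le\operatorname{dist}(p_j,Z)$ on the unit ball. □

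## 4. Convergence of the prox-centers

In this section $X=\mathbb R^\nu$, $S\ne\emptyset$, $\bar f=0$, and $(H_\mu)$ holds for some $\mu\in\,]0,m]$. We write $\kappa=\kappa_\nu$ and $\chi=1-\mu/m\ge0$.

The ratios $A_n=t_n/(W_n-W_{n-1})$ lie in a bounded interval $[1,A]$, and $A_n=1$ unless step $n$ is truncated. Put $U_n=W_{n-1}f_n$ for $n\geq 2$. We have
$$U_{n+1}-U_n=(W_n-W_{n-1})f_n-W_nd_n,\qquad W_n-W_{n-1}\le\mu W_n,$$
so (1.3) yields
$$\tfrac12\|x_n-z\|^2-\tfrac12\|x_{n+1}-z\|^2\ge A_n\big[U_{n+1}-U_n-(W_n-W_{n-1})f(z)+\chi W_nd_n\big]. \tag{4.1}$$

We group the steps into blocks $n_k\le n<n_{k+1}$, starting from $n_1=2$; in this section $k$ counts blocks. If step $n_k$ is truncated, it forms a block by itself. Otherwise, $n_{k+1}$ is the first $n>n_k$ such that step $n$ is truncated or $W_{n-1}\ge qW_{n_k-1}$. On block $k$, $A_n$ has a constant value $\hat A_k$. Set
$$\hat x_k=x_{n_k},\qquad F_k=f(\hat x_k),\qquad V_k=W_{n_k-1},$$
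$$u_k=V_kF_k,\qquad\omega_k=u_{k+1}-u_k,\qquad b_k=\sqrt{V_k(F_k-F_{k+1})}.$$
The construction ensures
$$V_{k+1}\le q^2V_k,\qquad V_{k+2}\ge qV_k, \tag{4.2}$$
and summing (4.1) over a block gives
$$\tfrac12\|\hat x_k-z\|^2-\tfrac12\|\hat x_{k+1}-z\|^2\ge\hat A_k\big[\omega_k-(V_{k+1}-V_k)f(z)+\chi b_k^2\big]. \tag{4.3}$$

We do not know yet that the sequence is bounded. To deal with this, let $\rho_N=\max_{k\le N}\operatorname{dist}(\hat x_k,S)$ and $R_N=\max_{k\le N}\|\hat x_k\|$.

**Lemma 4.1.** *For every $\eta>0$, the sequence $\{\rho_N-\eta R_N\}$ is bounded from above.*

**Proof.** Otherwise, along a subsequence, $\|\hat x_k\|\to\infty$, $\operatorname{dist}(\hat x_k,S)>\eta\|\hat x_k\|$ and $\hat x_k/\|\hat x_k\|\to e$. Take $z\in S$ and $s>0$. By convexity, $f(z+s(\hat x_k-z)/\|\hat x_k\|)\le sF_1/\|\hat x_k\|$ for large $k$, so $z+se\in S$. Since $s$ is arbitrary, $\operatorname{dist}(\hat x_k,S)=o(\|\hat x_k\|)$ along the subsequence, a contradiction. □

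The main difficulty is the critical case $\chi=0$. The terms $\hat A_k\omega_k$ in (4.3) do not telescope, and we must show that $\{u_k\}$ has bounded variation.

**Proposition 4.2.** *If $(H_m)$ holds, then $\{x_n\}$ converges to a point of $S$, and $f_n=O(1/T_n)$.*

**Proof.** Let $\Sigma_N=u_1+\sum_{k\le N}\omega_k^+$. Since $u_k\ge0$,
$$u_k\le\Sigma_N\quad(k\le N),\qquad\sum_{k\le N}\omega_k^-\le\Sigma_N. \tag{4.4}$$
Taking $z\in S$ in (4.3) shows that, for $k\le N$,
$$\omega_k\le\tfrac12\rho_N^2,\qquad\|\hat x_k-z\|^2\le\|\hat x_1-z\|^2+2A\Sigma_N .$$
Suppose that $\Sigma_N\to+\infty$. Then $R_N=O(\sqrt{\Sigma_N})$, and Lemma 4.1 gives $\rho_N^2/\Sigma_N\to0$.

Fix a large $N$, so that $\rho_N^2\le\Sigma:=\Sigma_N$. We sort the positive increments by size. For an integer $s$, put
$$h=2^{-s}\sqrt\Sigma,\qquad E_s=\{k\le N:\ h^2/4<\omega_k\le h^2\}.$$
The set $E_s$ is empty unless $s\ge s_N$, where $s_N\to+\infty$ with $N$. Consider a nonempty $E_s$. Below, $C$ denotes constants independent of $N$ and $s$.

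By (4.2) and (4.4), there is a positive integer $K\le Cs$ such that
$$AV_{k+1}F_{k'}=Au_{k'}V_{k+1}/V_{k'}\le h^2/8\quad\text{whenever }k+K\le k'\le N .$$
Select $k_1<\dots<k_J$ in $E_s$, with gaps at least $K$ and $J\ge|E_s|/K$. Put
$$p_j=\hat x_{k_j},\qquad Z_j=\operatorname{conv}(S\cup\{p_i:i>j\}),\qquad D_j=\operatorname{dist}(p_j,Z_j).$$
By convexity,
$$AV_{k_j+1}f(z)\le h^2/8\quad\text{for all }z\in Z_j. \tag{4.5}$$
Thus (4.3) with $k=k_j$ gives $\frac12\|p_j-z\|^2\ge h^2/4-h^2/8$ on $Z_j$, that is,
$$D_j\ge h/2. \tag{4.6}$$

Now let $j<J$ and $g_j=\sum_{k_j\le k<k_{j+1}}\omega_k^-$. Sum (4.3) over this range and use (4.5) at the index $j+1$:
$$\|p_{j+1}-z\|^2-\|p_j-z\|^2\le2Ag_j+h^2/4\quad\text{for all }z\in Z_{j+1}.$$
This also holds at $z=p_{j+1}$. Its left side is affine in $z$, so it holds on all of $Z_j$. The triangle inequality and (4.6) then give
$$\|p_{j+1}-p_j\|\le2D_j+\sqrt{2Ag_j}+h/2\le3D_j+\sqrt{2Ag_j}.$$
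By (4.4), $\sum_j\sqrt{g_j}\le\sqrt{J\Sigma}$. For $\varepsilon\le\frac16$, Proposition 3.2 therefore yields
$$\frac{Jh}4\le\frac12\sum_jD_j\le C_\nu\varepsilon^{-\kappa}\sqrt\Sigma+\varepsilon\sqrt{2AJ\Sigma}.$$
Take $\varepsilon=2^{-s/(\kappa+2)}$, which is admissible for large $N$, and multiply by $h/\Sigma$. The number $Y=Jh^2/\Sigma$ satisfies $Y/4\le C_\nu\varepsilon^2+\varepsilon\sqrt{2AY}$, whence $Y\le C\varepsilon^2$. Consequently
$$\sum_{k\in E_s}\omega_k\le KJh^2\le Cs\,4^{-s/(\kappa+2)}\,\Sigma .$$
Summing over $s$,
$$1-\frac{u_1}{\Sigma_N}\le C\sum_{s\ge s_N}s\,4^{-s/(\kappa+2)} .$$
As $N\to\infty$, the left side tends to 1 and the right side to 0. This contradiction shows that $\{\Sigma_N\}$ is bounded, and (4.4) gives $\sum|\omega_k|<+\infty$.

Finally, let $z\in S$. By (4.1), $\frac12\|x_n-z\|^2+U_n$ does not increase at an untruncated step, and it increases by at most $A|\omega_k|$ at a truncated step $n=n_k$. So it has a finite limit, and Lemma 1.3 applies. In particular $\{U_n\}$ is bounded, and the rate follows from $T_n\le AW_n\le AqW_{n-1}$. □

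**Proposition 4.3.** *If $(H_\mu)$ holds with $\mu<m$, then $\sum_n\|x_{n+1}-x_n\|<+\infty$.*

**Proof.** By (1.2), the Cauchy–Schwarz inequality and (4.2), the path has length at most
$$\sqrt{AV_{k+1}(F_k-F_{k+1})/m}\le c\,b_k,\qquad c:=q\sqrt{A/m},$$
in block $k$. It is therefore enough to bound $\Lambda_N=\sum_{k\le N}b_k$.

Let $\beta_j=q^{-\lfloor j/2\rfloor/2}$, so that $V_k/V_{k+j}\le\beta_j^2$. Put $B=\sum_{j\ge0}\beta_j$, and fix an integer $K$ with $\sqrt{\chi K}\ge B+1$. For $N\ge K$ and $k\le N$, define
$$k'=\min\{k+K,N+1\},\qquad S_k=\{f\le F_{k'}\},\qquad h_k=\max_{k\le i<k'}\operatorname{dist}(\hat x_i,S_k).$$
For $k\le i<k'$, use (4.3) at the index $i$, with $z$ the projection of $\hat x_i$ onto $S_k$. Since $\hat A_i\ge1$,
$$\omega_i-(V_{i+1}-V_i)F_{k'}+\chi b_i^2\le h_k^2 .$$
On summation over $i$, the first two terms add up to $-V_k(F_k-F_{k'})$. Hence
$$\chi\sum_{k\le i<k'}b_i^2\le\sum_{k\le i<k'}\beta_{i-k}^2b_i^2+Kh_k^2,$$
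and, taking square roots,
$$\sqrt{\chi/K}\sum_{k\le i<k'}b_i\le\sum_{k\le i<k'}\beta_{i-k}b_i+\sqrt K\,h_k .$$
Sum over $k\le N$. Each $i$ between $K$ and $N$ occurs $K$ times on the left, so the choice of $K$ gives
$$\Lambda_N\le\sqrt{\chi K}\,\Lambda_K+\sqrt K\sum_{k\le N}h_k. \tag{4.7}$$

Let $k$ run through one residue class modulo $K$, and choose for each $k$ a point $\hat x_i$ attaining $h_k$. The convex set $S_k$ contains $S$ and all the points chosen later, and the polygon through the chosen points has length at most $c\Lambda_N$. Applying Proposition 3.2 to each class,
$$\sum_{k\le N}h_k\le K\,(C_\nu\varepsilon^{-\kappa}\rho_N+\varepsilon c\Lambda_N).$$
If $\varepsilon$ is such that $K^{3/2}c\,\varepsilon\le\frac12$, then (4.7) gives $\Lambda_N\le C(1+\rho_N)$, with $C$ independent of $N$. Since $R_N\le\|\hat x_1\|+c\Lambda_N$, Lemma 4.1 with $\eta=1/(2Cc)$ shows that $\{\Lambda_N\}$ is bounded. □

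## 5. Necessity of the growth conditions

Both counterexamples come from one construction. The values of $f$ are made to decrease slowly, so that a later large stepsize can pay for a sideways move.

**Proposition 5.1.** *Let $\dim X\ge2$. Let $1\ge w_1\ge w_2\ge\dots>0$ and let $J_1,J_2,\dots$ be positive integers, such that either all $w_j$ equal 1 or all $J_j$ are even. Suppose that, for each $j$, there are arbitrarily large $n$ for which at least $J_j$ indices $p>n$ satisfy*
$$t_p\ge4T_n,\qquad(1-m)^{p-n}t_p\ge\frac{4^{j+2}J_jw_j^2}{1-m}\,T_n. \tag{5.1}$$
*Then there are a Lipschitz, coercive convex function and a run without null-steps, divided into consecutive phases, such that phase $j$ contains $J_j$ steps of length at least $w_j$.*

**Proof.** *The values.* We first define numbers $\Delta_i\downarrow0$, which will be the values $f(x_i)$. Phase $j$ consists of the indices $N_j\le i<N_{j+1}$, with $N_1=1$. Given $N_j$, choose $n\ge N_j$ and $J_j$ indices $p>n$ satisfying (5.1). Call these indices *marked*, and let $N_{j+1}-1$ be the last of them. Set $\sigma_i=\sigma:=2^{-j-1}/T_n$ throughout the phase, and $\Delta_{N_j}=2\sigma^2T_n$. If $j\ge2$, take $n$ so large that
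$$\Delta_{N_j}\le\tfrac12(1-m)\Delta_{N_j-1},\qquad2T_n\Delta_{N_j-1}\ge1. \tag{5.2}$$
For $N_j\le i<N_{j+1}-1$, put
$$\Delta_{i+1}=\begin{cases}\Delta_i-\min\{\sigma^2t_i,\ m\Delta_i\}&\text{if $i$ is unmarked},\\[2pt](1-m)\big(1-\frac1{2J_j}\big)\Delta_i&\text{if $i$ is marked}.\end{cases}$$

Then $\Delta_{n+1}\ge\sigma^2T_n$, so $\Delta_p\ge\frac12(1-m)^{p-n}\sigma^2T_n$ for each marked $p$ of the phase. By (5.1), $t_p\Delta_p\ge2J_jw_j^2/(1-m)$. Write $d_i=\Delta_i-\Delta_{i+1}$. For each marked $p$ we obtain
$$d_p-m\Delta_p\ge\frac{(1-m)\Delta_p}{2J_j}\ge\frac{w_j^2}{t_p}; \tag{5.3}$$
for the last marked index this uses (5.2) in the next phase. The ratio $\theta_i=d_i/(\sigma_i^2t_i)$ is at most 1 for all $i$. It is at most $\frac12$ for marked $i$, because $t_i\ge4T_n$.

*The points.* Let $r_i=\sum_{s\ge i}d_s/\sigma_s$. Phase $j$ contributes at most $2^{-j}$ to this sum, so $0<r_i\le1$. Since $\{\sigma_i\}$ is nonincreasing,
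$$\Delta_{i+1}+\sigma_i(r_s-r_{i+1})\le\Delta_s\quad\text{for all }i,s, \tag{5.4}$$
with equality when $s=i$. Let $a_1=0$, let $a_{i+1}=w_j-a_i$ at the marked indices of phase $j$, and let $a_{i+1}=a_i$ otherwise. By the assumptions on $w_j$ and $J_j$, each marked index of phase $j$ changes $a_i$ by exactly $w_j$, and $a_s\in[0,w_j]$ for all $s\ge N_j$. With $e,e'$ orthonormal, set $x_i=a_ie+r_ie'$.

*The models.* Define
$$\varphi^i(x)=c_i+\langle x_i-x_{i+1},x-x_{i+1}\rangle/t_i,$$
where

- $c_i=\Delta_{i+1}$ if $i$ is unmarked and $\theta_i=1$;
- $c_i=0$ if $i$ is unmarked and $\theta_i<1$, in which case $d_i=m\Delta_i$;
- $c_i=-w_j^2/t_i$ if $i$ is a marked index of phase $j$.

The prox-point of $\varphi^i$ from $x_i$ is $x_{i+1}$. In all three cases $d_i\ge m(\Delta_i-c_i)$, by (5.3) in the last one.

We claim that $\varphi^i(x_s)\le\Delta_s$ for all $i,s$. Since $(r_i-r_{i+1})/t_i=\theta_i\sigma_i$, this follows from (5.4) in the first two cases. In the third,
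$$\varphi^i(x_s)\le\tfrac12\Delta_s+\frac{(a_i-a_{i+1})(a_s-a_{i+1})-w_j^2}{t_i}.$$
The fraction is nonpositive for $s\ge N_j$. For $s<N_j$ it is at most $1/(4T_n)\le\Delta_s/2$, by (5.2). This proves the claim.

Let $f$ be the supremum of $\|x\|-2$, of all the $\varphi^i$, and of all the functions $\Delta_{i+1}+\sigma_i(\langle e',x\rangle-r_{i+1})$. These have a common Lipschitz constant, and $f(x_s)=\Delta_s$ for all $s$. Hence $f$ is finite, convex, Lipschitz and coercive. Moreover $\varphi^i\le f$, and every iteration passes the test (1.1). □

We can now state the main result.

**Theorem 5.2.** *Let $2\le\dim X<\infty$ and $m\in\,]0,1[$, and let the stepsizes satisfy $T_n\to+\infty$ and* (R). *Consider all runs of Algorithm 1.1 on all finite convex functions having a minimum point.*

(i) *The prox-centers converge to a minimum point in every run if and only if $(C_\infty)$ holds. In that case $f(x_n)-\bar f=O(1/T_n)$.*

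(ii) *The sum $\sum_n\|x_{n+1}-x_n\|$ is finite in every run if and only if $(C_1)$ holds.*

*The "if" statements remain true in dimension one. The "only if" statements remain true without* (R)*, and with $f$ restricted to Lipschitz coercive functions.*

**Proof.** For sufficiency, combine Lemmas 2.1 and 2.2 with Propositions 4.2 and 4.3.

Suppose that $(C_\infty)$ fails. For every $n_0$, the quantity $(1-m)^{p-n}t_p/T_n$ is unbounded over $p>n\ge n_0$, because a bound at $n=n_0$ gives one at each smaller $n$. So Proposition 5.1 applies with $J_j=w_j=1$. The resulting sequence has infinitely many steps of length at least 1. It does not converge, and its length is infinite.

There remains the case where $(C_\infty)$ holds and $(C_1)$ fails. By Lemma 2.1, $\Theta_p\le M\Theta_n$ for $p\ge n$. Fix an integer $L\ge1$. If $\Theta_{n+L}\le\Theta_n/2$ for all large $n$, then $\sum_{p\ge n}\Theta_p\le2LM\Theta_n$ for all large $n$, which implies $(C_1)$. So there are arbitrarily large $n$ with $\Theta_{n+L}>\Theta_n/2$. For such $n$,
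$$\Theta_p\ge\Theta_n/(2M)\quad\text{for }n\le p\le n+L .$$
Let $P$ be the set of $p\in\{n+1,\dots,n+L\}$ with $t_p\ge mT_p/2$. The ratio $\Theta_p/\Theta_{p-1}$ is at most $M$ on $P$, and at most $\lambda:=(1-m)/(1-m/2)<1$ at the other indices. Thus $\frac12<M^{|P|}\lambda^{L-|P|}$, and $|P|\to\infty$ with $L$, uniformly in $n$.

Each $p\in P$ satisfies $(1-m)^{p-n}t_p\ge\Gamma T_n$, where $\Gamma=m/(4M)$. It also satisfies $t_p\ge4T_n$ once $(1-m)^{p-n}\le\Gamma/4$, a requirement which excludes a bounded number of indices. Proposition 5.1 therefore applies with
$$J_j=4^j,\qquad w_j=4^{-j-1}\sqrt{(1-m)\Gamma}.$$
The length of the resulting path is at least $\sum_jJ_jw_j=+\infty$. □

Proposition 5.1 uses the freedom, granted in [3], to take any convex minorant after a descent-step. Some restriction on growth is needed even when the model simply accumulates cutting planes.

**Example 5.3.** Let $r_1=\theta=(1-m)/8$ and $r_{n+1}=\theta2^{-n}r_n$. Put $\beta_n=(1+2^{-n})r_{n+1}/(3-r_{n+1})$, which lies in $[r_{n+1}/3,r_{n+1}]$. On $\mathbb R^2$, define
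$$g_0(a,r)=\max\{-r,\ |a|-1\},\qquad g_n(a,r)=2^{-n}r+\beta_n((-1)^na-2),\qquad f=\sup_{n\ge0}g_n .$$
Then $f$ is Lipschitz, nonnegative, and zero on $[-1,1]\times\{0\}$. The three pieces of $g_0$ are its cutting planes at $(0,-1)$ and $(\pm2,0)$; we take them as the initial bundle.

At $x_n=((-1)^n(1-r_n),r_n)$, direct substitution gives

- $g_0=g_{n-1}=-r_n$;
- $g_i\le r_n-r_{n-1}/3<-r_n$ for $1\le i\le n-2$;
- $g_n\ge(1-2\theta)2^{-n}r_n>2^{-n-1}r_n\ge g_i$ for $i>n$.

So $f=g_n$ near $x_n$, and the full cutting-plane model after $x_1,\dots,x_n$ is $\varphi^n=\max_{i\le n}g_i$. Its active gradients at $x_{n+1}$ are $(0,-1)$, $((-1)^{n+1},0)$ and $((-1)^n\beta_n,2^{-n})$, whose convex hull has 0 in its interior. Hence $x_{n+1}$ is the prox-point of $\varphi^n$ from $x_n$ whenever $t_n$ is large enough. Since $f_{n+1}\le r_{n+1}\le2\theta f_n$,
$$f_n-f_{n+1}\ge(1-2\theta)f_n\ge m(1+2\theta)f_n\ge m\,[f_n-\varphi^n(x_{n+1})].$$
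Every iteration is a descent-step, and $\{x_n\}$ has the two cluster points $(\pm1,0)$.

In infinite dimension, (R) and $(C_1)$ do not even imply weak convergence.

**Example 5.4.** Let $\Gamma=24/(1-m)$, and let $L\ge2$ satisfy $L(1+\Gamma)(1-m)^L<1$. Take $t_1=1$, $t_n=\Gamma T_{n-1}$ if $L$ divides $n$, and $t_n=t_{n-1}$ otherwise. This sequence is nondecreasing, and $T_n$ grows by a factor at most $L(1+\Gamma)$ in each period. So (R) and $(C_1)$ hold.

Let $e_0,e_1,\dots$ be orthonormal, let $a_j\in\{0,1\}$ be the parity of $j$, and put $\sigma_j=1/(2T_{jL-1})$ and $T_0=0$. For $(j-1)L<n\le jL$, set
$$x_n=a_je_0+\big[1-\sigma_j(T_{n-1}-T_{(j-1)L})\big]e_j .$$
The bracket lies in $[\frac12,1]$, so these points are within $\sqrt3$ of each other. Take $\varphi^n=\sigma_j\langle e_j,\cdot\rangle$ if $n<jL$, and
$$\varphi^n=[\langle x_n-x_{n+1},\cdot-x_{n+1}\rangle-3]/t_n\quad\text{if }n=jL .$$
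The models of the second kind are nonpositive at all the points. Hence $f=\max\{0,\sup_n\varphi^n\}$ is Lipschitz, with $f_n=\sigma_j\langle e_j,x_n\rangle$ and $f(0)=0$.

In every case $x_{n+1}$ is the prox-point of $\varphi^n$ from $x_n$. For $n<jL$ the model is exact there, so (1.1) holds. For $n=jL$ we have $t_nf_n\ge\Gamma/4$ and $f_{n+1}\le1/(2t_n)$. Thus $3/t_n$ and $f_{n+1}$ are both at most $(1-m)f_n/2$, and (1.1) holds again. Yet $\langle e_0,x_n\rangle$ does not converge.

Theorem 5.2 leaves three questions open: the exact condition for stepsizes violating (R), the exact condition in infinite dimension, and the threshold for a particular rule of model construction, such as that of Example 5.3.

## References

[1] A. Böhm and A. Daniilidis, "Ubiquitous algorithms in convex optimization generate self-contracted sequences," arXiv:2003.04201 (2020).

[2] H. Brézis and P.-L. Lions, "Produits infinis de résolvantes," *Israel Journal of Mathematics* 29 (1978) 329–345.

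[3] R. Correa and C. Lemaréchal, "Convergence of some algorithms for convex minimization," *Mathematical Programming* 62 (1993) 261–275.

[4] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, "Rectifiability of self-contracted curves in the Euclidean space and applications," *Journal of Geometric Analysis* 25 (2015) 1211–1239.

[5] M. Díaz and B. Grimmer, "Optimal convergence rates for the proximal bundle method," *SIAM Journal on Optimization* 33 (2023) 424–454.

[6] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization* 29 (1991) 403–419.

[7] K.C. Kiwiel, "An aggregate subgradient method for nonsmooth convex minimization," *Mathematical Programming* 27 (1983) 320–341.

[8] K.C. Kiwiel, "Efficiency of proximal bundle methods," *Journal of Optimization Theory and Applications* 104 (2000) 589–603.

[9] F.-Y. Liao and Y. Zheng, "Revisiting proximal bundle methods: improved rates under Hölder smoothness," arXiv:2609.15806 (2026).

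[10] P. Manselli and C. Pucci, "Maximum length of steepest descent curves for quasi-convex functions," *Geometriae Dedicata* 38 (1991) 211–227.

[11] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society* 73 (1967) 591–597.

[12] E. Stepanov and Y. Teplitskaya, "Self-contracted curves have finite length," arXiv:1707.04922 (2017).

[13] W. van Ackooij, J.Y. Bello Cruz and W. de Oliveira, "A strongly convergent proximal bundle method for convex minimization in Hilbert spaces," *Optimization* 65 (2016) 145–167.

[14] J. Xu, G. Li and T.K. Pong, "Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods," arXiv:2610.26263 (2026).
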